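\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\var}{\textsc{var}}
\newcommand{\bias}{\textsc{bias}^2}

\title{A short proof of benign overfitting in single-layer quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that reproduces every noisy training label can still predict well on new inputs. Peters and Schuld established this for single-layer quantum models. They found the minimum-norm interpolating observable, computed its generalization error, and gave a $d$-dimensional input state for which the error on $n$ equally spaced samples is $\mathcal{O}(1/n+n/d)$. We give a short, self-contained proof of all three statements. The optimal model is a sum of conditional averages over the difference of two independent energy measurements on the input state. Conditioning on one of the two outcomes then bounds the error, with no need to compute the Fourier weights of the model. The argument gives explicit constants and needs no parity assumptions. It also shows that the rate is sharp, and that benign overfitting is possible without knowing the bandwidth of the target.
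\end{abstract}

\section{Introduction}

Fitting noisy data exactly does not always spoil a model's predictions. When the training error is zero and the error on new inputs still vanishes as the sample grows, one speaks of \textit{benign overfitting} \cite{bartlett}. The effect is easiest to understand in models that can be solved by hand, and Fourier models on a uniform grid are among the simplest of these.

In that setting, Ref.~\cite{muthukumar} explained the effect through aliasing: many frequencies coincide on the grid, and a minimum-norm fit divides the noise among them. Exact error formulas for weighted trigonometric interpolation and for translation-invariant kernels appear in Refs.~\cite{xie,beaglehole}. The proportions in which the data are divided among aliases are much older, and are known in numerical analysis as attenuation factors \cite{gautschi,locher}. For more general inputs, Ref.~\cite{mcrae} bounds the error under spectral hypotheses on the Gram matrix, and Ref.~\cite{haas} obtains benign overfitting by adding a narrow spike to a smooth kernel.

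Quantum models fit into this picture because they are both Fourier series \cite{schuldfourier} and kernel methods \cite{schuldkernel}. The main theorem of Peters and Schuld \cite{ps} consists of three statements about models with one encoding layer: a formula for the minimum-norm interpolating observable, a formula for its generalization error, and the bound $\mathcal{O}(1/n+n/d)$ on this error for a particular input state. Ref.~\cite{tomasi} later proved consistency for a different family of quantum kernels with random inputs.

The only proof of the full theorem that we know of is the original one \cite[Appendices A, B and D]{ps}. It first solves a classical regression problem with a pseudoinverse, and evaluates the resulting bias and variance entry by entry. It then solves the quantum problem and matches the two solutions. Finally, it computes the Fourier weights of the chosen state on four ranges of frequencies, and estimates the error using their monotonicity and a count of the aliases in different ranges.

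In this paper we prove the theorem using one random variable, the difference of two energy measurements. The main simplification is in the last stage. Three inequalities, each proved in a sentence or two, replace the computation of the weights, their monotonicity, and the division into ranges. For the two formulas we work with the quantum model directly, so that the classical problem and its pseudoinverse drop out. The tools for that part are not new. They are the representer argument \cite{schuldkernel}, attenuation factors \cite{gautschi,locher}, and Parseval's identity on each alias class \cite{muthukumar,beaglehole}. We also keep the split of the variance into low and high frequencies used in Refs.~\cite{bartlett,ps}. No result of these papers is assumed.

Sec.~\ref{sec:model} describes the problem and states the two formulas. Sec.~\ref{sec:benign} states the error bounds and some consequences. Appendices~\ref{app:solution} and~\ref{app:bounds} together are the complete proof of the theorem, and Appendix~\ref{app:extensions} derives the consequences.

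\section{Interpolating quantum models in a probabilistic framework}\label{sec:model}

We begin with the learning problem of Ref.~\cite{ps}, and then express its solution through measurement statistics of the input state.

\subsection{Stating the learning problem}\label{sec:setup}

Write $e_\ell(x)=e^{i2\pi\ell x}$ for $\ell\in\mathbb{Z}$, and let $\norm{\cdot}$ be the norm of $L^2[0,1]$. The target is a real \textit{band-limited} function with $n_0=2B-1$ modes and power $P$,
\begin{equation}
 g=\sum_{|k|<B}\hat g_k e_k,\qquad P=\sum_{|k|<B}|\hat g_k|^2 .
\end{equation}
We observe $n>n_0$ labels $y_t=g(x_t)+\epsilon_t$ at the points $x_t=t/n$, $t=0,\dots,n-1$. In particular $n\ge 2B$. The errors $\epsilon_t$ are real and uncorrelated, with mean zero and variance $\sigma^2$.

Throughout, $\ell\equiv k$ means congruence modulo $n$. Congruent frequencies are called \textit{aliases}, because $e_\ell$ and $e_k$ agree at every $x_t$. The discrete Fourier transform, which has period $n$ in $k$, and its inverse are
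\begin{equation}\label{eq:dft}
 \hat y_k=\frac1n\sum_{t=0}^{n-1}y_t\,e_{-k}(x_t),\qquad y_t=\sum_{k \bmod n}\hat y_k\,e_k(x_t).
\end{equation}

A \textit{single-layer quantum model} consists of a unit vector $|\Gamma\rangle=\sum_{j=0}^{d-1}\gamma_j|j\rangle$, a Hamiltonian $H=\operatorname{diag}(\lambda_0,\dots,\lambda_{d-1})$ whose eigenvalues differ by integers, and a Hermitian observable $M$. Its output is
\begin{equation}
 f_M(x)=\Tr\bigl(M\rho(x)\bigr),\qquad \rho(x)=e^{i2\pi Hx}|\Gamma\rangle\langle\Gamma|e^{-i2\pi Hx}.
\end{equation}
Among the observables with $f_M(x_t)=y_t$ for all $t$, let $M^{opt}$ have the smallest Frobenius norm, and let $f^{opt}$ be its output. The \textit{generalization error}, averaged over the noise, is
\begin{equation}
 L(f^{opt})=\E\norm{f^{opt}-g}^2=\underbrace{\E\norm{f^{opt}-\E f^{opt}}^2}_{\var}+\underbrace{\norm{\E f^{opt}-g}^2}_{\bias}.
\end{equation}

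\subsection{Energy measurements determine the optimal model}

Measure two copies of $|\Gamma\rangle$ in the energy basis. The outcomes $J,J'$ are independent, and each equals $j$ with probability $|\gamma_j|^2$. Let $Z=\lambda_J-\lambda_{J'}$ be the difference of the two energies, and define
\begin{equation}
 \nu_\ell=\Pr(Z=\ell),\qquad Q_\ell=\Pr(Z\equiv\ell),\qquad w_\ell=\frac{\nu_\ell}{Q_\ell}=\Pr(Z=\ell\mid Z\equiv\ell).
\end{equation}
The $\nu_\ell$ are the \textit{feature weights} of Ref.~\cite{ps}. We assume that every $Q_k$ is positive. This is necessary for interpolating arbitrary labels: if $Q_k=0$, then no $f_M$ contains an alias of $k$, and labels with $\hat y_k\neq0$ cannot be fitted. The $w_\ell$ sum to one on each of the $n$ alias classes, so $\sum_\ell w_\ell=n$.

The first statement of the theorem is that $M^{opt}$ is unique, with entries
\begin{equation}\label{eq:Mopt}
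 M^{opt}_{mj}=\gamma_m\gamma_j^*\,\frac{\hat y_\ell}{Q_\ell},\qquad \ell=\lambda_j-\lambda_m,
\end{equation}
and that its output is
\begin{equation}\label{eq:fopt}
 f^{opt}=\sum_{k\bmod n}\hat y_k\,\psi_k,\qquad \psi_k:=\E\bigl[e_Z\mid Z\equiv k\bigr]=\sum_{\ell\equiv k}w_\ell\,e_\ell .
\end{equation}
In words, the optimal model takes the expansion of the labels in Eq.~\eqref{eq:dft} and replaces each mode by a conditional average of its aliases. The second statement is the exact error,
\begin{align}
 \var&=\frac{\sigma^2}{n}\sum_{\ell}w_\ell^2,\label{eq:var}\\
 \bias&=\sum_{|k|<B}|\hat g_k|^2\Bigl[(1-w_k)^2+\sum_{\ell\equiv k,\ \ell\neq k}w_\ell^2\Bigr].\label{eq:bias}
\end{align}
Both statements are proved in Appendix~\ref{app:solution}.

Two extreme cases show what a good input state must do. If the weight of an alias class sits entirely on the target frequency, that class has no bias but adds $\sigma^2/n$ to the variance. If the weight is spread evenly over many aliases, the class adds much less variance but loses its signal. We want the first behavior in the $n_0$ classes that carry signal, and the second in all the others.

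\section{Benign overfitting with a peaked input state}\label{sec:benign}

\subsection{Bounds on the generalization error}\label{sec:bounds}

Take $H=\operatorname{diag}(0,1,\dots,d-1)$ with $d\ge n$. Choose any \textit{window} $W$ of $B$ consecutive levels and any $0<a<1/B$, and let
\begin{equation}\label{eq:state}
 |\gamma_j|^2=\begin{cases}a,&j\in W,\\ b,&j\notin W,\end{cases}\qquad\text{where } b=\frac{1-Ba}{d-B}.
\end{equation}
The third statement of the theorem, proved in Appendix~\ref{app:bounds}, is that this model interpolates arbitrary labels and satisfies
\begin{equation}\label{eq:main}
 \var\le\sigma^2\Bigl(\frac{n_0}{n}+\frac{4n}{d}\Bigr),\qquad \bias\le\frac{128\,P}{a^4n^2}.
\end{equation}
For fixed $g$, $n_0$, $\sigma$ and $a$, it follows that
\begin{equation}\label{eq:rate}
 L(f^{opt})=\mathcal{O}\Bigl(\frac1n+\frac nd\Bigr).
\end{equation}
The overfitting is therefore benign whenever $n\to\infty$ and $d/n\to\infty$.

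Ref.~\cite{ps} gives the same two rates for a centered window, with $n$ odd, $d$ even and $n_0+1$ divisible by four. None of these conditions is needed here. The restriction $0<a<1/B$ says only that all amplitudes are nonzero, which that paper also assumes when it derives $M^{opt}$.

The mechanism is as follows. For $Z$ to take a value outside the band, one of the two measurements must land outside the window. Given the other outcome, it must hit one particular level, which has probability $b$. To produce merely an alias of that value, it may hit any of about $d/n$ such levels. The factor $b$ cancels in the ratio $w_\ell$, and what remains is of order $n/d$.

\subsection{The rate is sharp, and the bandwidth need not be known}

We record three consequences, which are derived in Appendix~\ref{app:extensions}. First, for $\sigma>0$ the rate in Eq.~\eqref{eq:rate} cannot be improved, because
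\begin{equation}\label{eq:lower}
 \var\ge\sigma^2\max\Bigl(\frac{a^4}{n},\frac{n}{2d}\Bigr).
\end{equation}

Second, Ref.~\cite[Appendix D]{ps} asks for input states that do not depend on $n_0$. Since the constants in Eq.~\eqref{eq:main} are explicit, we can simply let the window grow. Take any window lengths $B_n\to\infty$ with $B_n^3\le n$, and put $a=1/(2B_n)$. Then every fixed band-limited target has
\begin{equation}\label{eq:growing}
 L(f^{opt})=\mathcal{O}\Bigl(\frac{B_n}{n}+\frac nd\Bigr).
\end{equation}
The factor $B_n$ may grow arbitrarily slowly. For $\sigma>0$, some unbounded factor is unavoidable in any sequence of single-layer models that learns all band-limited targets.

Third, the same proof gives the corresponding results of Ref.~\cite{ps} for classical Fourier features.

\section{Conclusion}

We have derived the theorem of Peters and Schuld from Pythagoras' theorem, Parseval's identity, and three estimates on a pair of independent measurements. These estimates show which features of the input state matter. The window gives each frequency of the target a constant weight, which keeps the bias small. The flat background prevents any other frequency from dominating its aliases, which keeps the variance small. The finer shape of the feature weights plays no role.

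Like the original, our proof uses equally spaced inputs and a single encoding layer. It would be interesting to find an equally direct argument for random inputs, where exact aliasing is lost, or for circuits that encode the data several times.

\appendix

\section{Solution for the minimum-norm observable}\label{app:solution}

\subsection{The optimal model}\label{app:opt}

We exhibit a combination of the training states that interpolates the labels. The sequence $\hat y_\ell/Q_\ell$ has period $n$, so by Fourier inversion there are numbers $c_0,\dots,c_{n-1}$ with
\begin{equation}\label{eq:c}
 \sum_t c_t\,e_{-\ell}(x_t)=\hat y_\ell/Q_\ell\qquad\text{for all }\ell .
\end{equation}
They are real, because $\hat y_{-\ell}=\hat y_\ell^*$ and $Q_{-\ell}=Q_\ell$. Hence $M=\sum_tc_t\,\rho(x_t)$ is Hermitian. Since $\rho(x)_{mj}=\gamma_m\gamma_j^*\,e_{\lambda_m-\lambda_j}(x)$, the entries of $M$ are those in Eq.~\eqref{eq:Mopt}. Grouping the pairs $(j,m)$ by $\ell=\lambda_j-\lambda_m$ gives
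\begin{equation}
 f_M(x)=\sum_{j,m}M_{mj}\,\rho(x)_{jm}=\sum_\ell\nu_\ell\,\frac{\hat y_\ell}{Q_\ell}\,e_\ell(x)=\sum_{k\bmod n}\hat y_k\,\psi_k(x).
\end{equation}
As an average of aliases of $e_k$, the function $\psi_k$ agrees with $e_k$ at every $x_t$. So $f_M(x_t)=y_t$ by Eq.~\eqref{eq:dft}.

If $M+D$ also interpolates, then $\Tr(D\rho(x_t))=0$ for all $t$, and hence $\Tr(DM)=0$. Therefore $\norm{M+D}_F^2=\norm{M}_F^2+\norm{D}_F^2$, and $M$ is the unique minimizer. This proves Eqs.~\eqref{eq:Mopt} and~\eqref{eq:fopt}.\qed

\subsection{Its generalization error}\label{app:error}

The discrete Fourier transform of the samples of $e_k$ is the indicator of the class of $k$. Substituting $y_t=g(x_t)+\epsilon_t$ into Eq.~\eqref{eq:fopt} therefore gives
\begin{equation}
 f^{opt}-\E f^{opt}=\sum_{k\bmod n}\hat\epsilon_k\,\psi_k,\qquad \E f^{opt}-g=\sum_{|k|<B}\hat g_k\,(\psi_k-e_k).
\end{equation}
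Within each sum, different terms have their frequencies in different alias classes, so they are orthogonal. The errors are uncorrelated, so $\E|\hat\epsilon_k|^2=\sigma^2/n$. Hence
\begin{equation}
 \var=\frac{\sigma^2}{n}\sum_{k\bmod n}\norm{\psi_k}^2,\qquad\bias=\sum_{|k|<B}|\hat g_k|^2\,\norm{\psi_k-e_k}^2 .
\end{equation}
By Parseval's identity, these are Eqs.~\eqref{eq:var} and~\eqref{eq:bias}.\qed

\section{Demonstration of the error bounds}\label{app:bounds}

For the model of Sec.~\ref{sec:bounds} we have $Z=J-J'$. Each of the values $0,\dots,n-1$ has positive probability, so every $Q_k$ is positive and Appendix~\ref{app:solution} applies. We use three estimates:
\begin{align}
 \nu_k&\ge a^2&&\text{for }|k|<B,\label{eq:in}\\
 \nu_\ell&\le 2b&&\text{for }|\ell|\ge B,\label{eq:out}\\
 Q_\ell&\ge(d/n-2)\,b&&\text{for all }\ell.\label{eq:class}
\end{align}
Eq.~\eqref{eq:in} holds because $k=j-j'$ for some $j,j'\in W$.

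For Eq.~\eqref{eq:out}, the event $Z=\ell$ forces $J$ or $J'$ to lie outside $W$. Given the other outcome, this one must equal a specified level outside $W$, so each of the two possibilities has probability at most $b$.

For Eq.~\eqref{eq:class}, condition on $J'$, so that $Z\equiv\ell$ asks $J$ to lie in a specified residue class. That class contains at least $d/n-1$ levels, and at most one of them is in $W$ because $B\le n$.

\paragraph{Variance.} For $|\ell|\ge B$ we have $w_\ell\le 4n/d$. This is trivial if $d<4n$, and otherwise Eqs.~\eqref{eq:out} and~\eqref{eq:class} give $w_\ell\le 2/(d/n-2)\le4n/d$. The remaining $n_0$ weights are at most one, so
\begin{equation}
 \sum_\ell w_\ell^2\le n_0+\frac{4n}{d}\sum_\ell w_\ell=n_0+\frac{4n^2}{d}.
\end{equation}
By Eq.~\eqref{eq:var}, this is the first bound in Eq.~\eqref{eq:main}.

\paragraph{Bias.} Let $|k|<B$. Apart from $k$ itself, at most $2d/n$ aliases of $k$ lie in the range $(-d,d)$ of $Z$. Since $n\ge2B$, Eq.~\eqref{eq:out} applies to all of them. Also $bd\le2b(d-B)\le2$, since $d\ge2B$. Using $Q_k\ge\nu_k\ge a^2$, we find
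\begin{equation}
 1-w_k=\sum_{\ell\equiv k,\ \ell\ne k}w_\ell\le\frac{2d}{n}\cdot\frac{2b}{a^2}\le\frac{8}{a^2n}.
\end{equation}
The $w_\ell$ are nonnegative, so the bracket in Eq.~\eqref{eq:bias} is at most $2(1-w_k)^2\le128/(a^4n^2)$. This gives the second bound in Eq.~\eqref{eq:main} and completes the proof of the theorem.\qed

\section{Consequences of the proof}\label{app:extensions}

\subsection{A matching lower bound}

Eq.~\eqref{eq:in} gives $w_0\ge\nu_0\ge a^2$. Moreover, fewer than $2d$ of the $w_\ell$ are nonzero and they sum to $n$, so $\sum_\ell w_\ell^2\ge n^2/(2d)$ by the Cauchy--Schwarz inequality. Inserting each of these in Eq.~\eqref{eq:var} proves Eq.~\eqref{eq:lower}. A floor of order $\sigma^2n/d$ for interpolating linear models goes back to Ref.~\cite{muthukumar}.

\subsection{A growing window}

Fix a band-limited target. For large $n$, all of its frequencies satisfy $|k|<B_n$, and $2B_n\le n$. We may then apply Eq.~\eqref{eq:main} with $B=B_n$ and $a=1/(2B_n)$ to obtain
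\begin{equation}
 L(f^{opt})\le\sigma^2\Bigl(\frac{2B_n}{n}+\frac{4n}{d}\Bigr)+\frac{2048\,P\,B_n^4}{n^2}.
\end{equation}
Since $B_n^3\le n$, this proves Eq.~\eqref{eq:growing}.

Conversely, suppose that $\sigma>0$ and that one sequence of Hamiltonians and input states gives $L(f^{opt})\to0$ for every band-limited target. Taking $g(x)=\cos 2\pi kx$ in Eq.~\eqref{eq:bias} shows that $w_k\to1$ for each fixed $k$. Then $n\cdot\var=\sigma^2\sum_\ell w_\ell^2\to\infty$, however large $d$ is.

\subsection{The classical Fourier model}

The classical model of Ref.~\cite{ps} is $f=\sum_\ell\alpha_\ell\sqrt{\nu_\ell}\,e_\ell$, where $\nu$ is a prescribed distribution on the $d$ frequencies $|\ell|\le(d-1)/2$, with $d$ odd. One minimizes $\norm{\alpha}_2$ subject to interpolation.

Let $Z$ have distribution $\nu$, again with every $Q_k>0$. Put $\alpha_\ell=\sqrt{\nu_\ell}\sum_tc_t\,e_{-\ell}(x_t)$, where the $c_t$ solve Eq.~\eqref{eq:c} and may now be complex. The output is Eq.~\eqref{eq:fopt}, so it interpolates. If $\alpha+\delta$ also interpolates, then
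\begin{equation}
 \sum_\ell\alpha_\ell^*\delta_\ell=\sum_tc_t^*\sum_\ell\delta_\ell\sqrt{\nu_\ell}\,e_\ell(x_t)=0 .
\end{equation}
Thus $\alpha$ is the minimizer, and Appendix~\ref{app:error} applies unchanged.

The benign classical example in Ref.~\cite{ps} has $\nu_k=\kappa/n_0$ for $|k|<B$, with $0<\kappa<1$ fixed, and weight $b=(1-\kappa)/(d-n_0)$ on each of its other frequencies. Every alias class contains at least $d/n-2$ frequencies of weight $b$, so Eqs.~\eqref{eq:in}--\eqref{eq:class} hold with $a^2=\kappa/n_0$. For $d\ge\max(n,2n_0)$ we also have $bd\le2$, and the variance and bias estimates of Appendix~\ref{app:bounds} give Eq.~\eqref{eq:main} for this model as well.

\end{document}
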